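# A Short Proof of the Efficiency Ordering of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Doshi and Eun showed that an input sequence which is more efficient for Monte Carlo estimation gives stochastic gradient descent (SGD) a smaller limiting covariance in the Loewner order. Their proof imports a central limit theorem (CLT) for general stochastic approximation and then solves a Lyapunov equation by a matrix integral. We remove both steps. The ordering follows in a few lines by testing the Lyapunov equation on an eigenvector. The same equation makes the conditional variance of the SGD error telescope, which gives a short direct proof of the CLT from textbook martingale theory. Singular noise covariances and periodic inputs need no separate treatment. For the step size $1/t$, we also correct the covariance of the averaged iterates and show that the corrected matrices are ordered too.

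## 1 Introduction

Consider the finite-sum problem

$$\theta^*=\arg\min_{\theta\in\Theta}\Big\{f(\theta)\triangleq\frac1n\sum_{i=1}^nF(\theta,i)\Big\}$$

over a compact convex set $\Theta\subset\mathbb R^d$, where the summands are smooth but may be non-convex. At time $t$, SGD takes a projected gradient step on the one summand selected by an input sequence $\{X_t\}$. The input may be an i.i.d. sample, a shuffle of the data or a random walk on a network, and one would like to know which choice leaves the smallest error.

**Efficiency ordering of SGD:** Monte Carlo samplers are commonly ranked by their asymptotic variances [2]. The main theorem of Hu, Doshi and Eun [1, Theorem 3.6] transfers this ranking to the limiting covariance of SGD, for both the last iterate and the averaged iterate. The covariance $V$ of the last iterate is tied to the asymptotic covariance $\Sigma$ of the sampled gradients by a Lyapunov equation $AV+VA=\Sigma$, with $A$ positive definite.

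**Existing approach - General limit theorems and an integral formula:** The proof in [1] has two layers. The first obtains the CLT by checking the hypotheses of general theorems on stochastic approximation [3, 4, 5]. Those theorems allow transition kernels that depend on the iterate, and their proofs are long (more than a dozen pages in the arXiv version of [5]). The second layer quotes the formula $V=\int_0^\infty e^{-sA}\Sigma e^{-sA}ds$ from stability theory and compares the integrands. The later extension to two timescales [6] also relies on [5] and on this formula.

**Alternative approach - Leaving the Lyapunov equation unsolved:** If $Vv=\lambda v$, then the equation gives $2\lambda\,v^TAv=v^T\Sigma v$. Applied to the difference of two covariances, this line proves the ordering. It is the classical argument for symmetrized products of matrices [7, Chapter 1]. For the CLT, the equation turns the conditional variance of the linearized error into a telescoping sum, so products of matrices never have to be compared with matrix exponentials.

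Several other ingredients are borrowed:

- The Poisson decomposition and the correction of the iterate go back to [3], and perturbing by the tail of a convergent series is a familiar device [13].
- Comparison with a linear recursion appears in [5, 8, 9], and our splitting of the conditional covariance follows [4, 5].
- Summation by parts is the usual route to the averaging theorem of [10].
- The Moreau envelope argument is due to [11], and to [12] for dependent data.

**Contributions:** We prove the ordering theorem in full, using only elementary linear algebra (Appendix A). That proof is complete by itself. So that no work is hidden in the meaning of the matrices, we also prove that they are the limiting covariances, without citing any result on stochastic approximation (Appendix B). There the savings come from one pathwise inequality, (7), and one telescoping identity, (8). Appendix C shows where the CLT as printed in [1] needs amendment.

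## 2 Modeling setup

**Basic notations:** We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean and operator norms. For symmetric matrices, $S\le_LS'$ means that $S'-S$ is positive semidefinite. The symbol $\Rightarrow$ denotes convergence in distribution. Constants in $O(\cdot)$ are deterministic, while $o(\cdot)$ holds almost surely (a.s.) at a rate that may depend on the sample path. A point $\theta\in\Theta$ is *stationary* if $\nabla f(\theta)^T(y-\theta)\ge0$ for all $y\in\Theta$.

**SGD with a general input:** An *input* is a process $\{X_t\}$ on $[n]$ whose empirical distribution converges a.s. to a positive probability vector $\pi$. Put $G(\theta,i)\triangleq F(\theta,i)/(n\pi_i)$, so that $\mathbb E_\pi\nabla G(\theta,\cdot)=\nabla f(\theta)$. Given $\theta_0\in\Theta$, the iterates and their averages are

$$\theta_t=\mathrm{Proj}_\Theta\big(\theta_{t-1}-\gamma_t\nabla G(\theta_{t-1},X_t)\big),\qquad\bar\theta_t\triangleq\frac1t\sum_{s=0}^{t-1}\theta_s.\tag{1}$$

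We call an input *Markovian* if it is a function of a finite, irreducible, time-homogeneous Markov chain. The chain may be periodic and may have any initial law.

**Asymptotic covariance matrix:** For $g:[n]\to\mathbb R^d$, let

$$\Sigma_X(g)\triangleq\lim_{t\to\infty}\frac1t\,\mathbb E[\Delta_t\Delta_t^T],\qquad\Delta_t\triangleq\sum_{s=1}^t\big(g(X_s)-\mathbb E_\pi g\big).\tag{2}$$

For scalar $g$, this is the asymptotic variance $\sigma_X^2(g)$. As in [1], we compare inputs for which these limits exist.

We use standard probability, including the a.s. convergence of $L^2$-bounded martingales, and the following form of the martingale CLT.

**Theorem 2.1** ([14, Corollary 3.1]). *For each $t$, let $\xi_{t,1},\dots,\xi_{t,t}$ be real martingale differences for a fixed filtration $\{\mathcal F_s\}$. Suppose that $\max_s|\xi_{t,s}|$ is bounded by a deterministic null sequence and that $\sum_s\mathbb E[\xi_{t,s}^2\mid\mathcal F_{s-1}]$ converges in probability to a constant $\sigma^2\ge0$. Then $\sum_s\xi_{t,s}\Rightarrow\mathcal N(0,\sigma^2)$.*

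## 3 Efficiency Ordering of SGD Algorithms

We list the assumptions, introduce the covariance matrices and then state the main theorem. The assumptions are those of [1].

- **(A1)** $\gamma_t=t^{-\alpha}$ with $\alpha\in(1/2,1]$. We set $\kappa=1$ if $\alpha=1$, and $\kappa=0$ otherwise.
- **(A2)** The minimizer $\theta^*$ is unique and interior to $\Theta$. The Hessian $K\triangleq\nabla^2f(\theta^*)$ exists, and $A\triangleq K-\kappa I/2$ is positive definite.
- **(A3)** Each $\nabla F(\cdot,i)$ is bounded on $\Theta$.
- **(A4)** The Poisson equation for the gradient noise has a bounded solution. (We never use this assumption.)
- **(A5)** Each $\nabla F(\cdot,i)$ is $L$-Lipschitz on $\Theta$, for some $L>0$.

**Lemma 3.1.** *Let $M$ be a real square matrix with $v^TMv>0$ for all $v\ne0$. For every symmetric $S$, the equation $MV+VM^T=S$ has a unique symmetric solution $V$. If $S\ge_L0$, then $V\ge_L0$.*

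With $\Sigma_X\triangleq\Sigma_X(\nabla G(\theta^*,\cdot))$, we can therefore define symmetric matrices by

$$AV_X+V_XA=\Sigma_X,\qquad V'_X\triangleq K^{-1}\Sigma_XK^{-1},\qquad W_X\triangleq K^{-1}(\Sigma_X+\kappa V_X)K^{-1}.\tag{3}$$

The first two are the matrices compared in [1]. The third equals $V'_X$ when $\alpha<1$.

**Lemma 3.2.** *Assume (A1)–(A5) and let the input be Markovian.*

*(a) If $\theta^*$ is the only stationary point, then $\theta_t\to\theta^*$ a.s.*

*(b) Whenever $\theta_t\to\theta^*$ a.s., we have $(\theta_t-\theta^*)/\sqrt{\gamma_t}\Rightarrow\mathcal N(0,V_X)$.*

*(c) Whenever $\theta_t\to\theta^*$ a.s., we have $\sqrt t(\bar\theta_t-\theta^*)\Rightarrow\mathcal N(0,W_X)$, provided that either $\alpha=1$, or $\nabla f(\theta)=K(\theta-\theta^*)+O(|\theta-\theta^*|^p)$ for some $p\in(1/\alpha,2]$.*

**Remark 3.3.** Lemma 3.1 of [1] prints the Lyapunov equation with $\nabla^2f(\theta^*)$ in place of $-\nabla^2f(\theta^*)$, which would make the covariance negative semidefinite. We use the intended sign, as in [1, Theorem A.1]. That lemma also gives $V'_X$ as the averaged covariance when $\alpha=1$, where the correct matrix is $W_X$. We prove the ordering for both.

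**Remark 3.4.** The CLT in [1] is stated under (A1)–(A5) alone. Its proof, however, takes the input to be a Markov chain, excludes other zeros of $\nabla f$, and invokes a theorem that requires a locally Lipschitz Hessian. Lemma 3.2 makes these three requirements explicit, with the second adapted to the projection and the third weakened. Appendix C shows that none can simply be dropped. None of them is needed for Theorem 3.6 below.

**Definition 3.5** (Efficiency ordering [2]). For inputs with the same $\pi$, we write $X\ge_EY$ if $\sigma_X^2(g)\le\sigma_Y^2(g)$ for every $g:[n]\to\mathbb R$.

**Theorem 3.6** (Hu, Doshi and Eun). *Let $X$ and $Y$ be inputs to (1), Markovian or not, with the same $\pi$, and assume (A1)–(A5).*

*(i) $X\ge_EY$ if and only if $\Sigma_X(g)\le_L\Sigma_Y(g)$ for every vector-valued $g$.*

*(ii) If $\Sigma_X\le_L\Sigma_Y$, then $V_X\le_LV_Y$ and $V'_X\le_LV'_Y$. Moreover, $W_X\le_LW_Y$.*

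Lemma 3.1 and Theorem 3.6 are proved in Appendix A, and Lemma 3.2 in Appendix B.

## 4 Application: Shuffling versus i.i.d. Input

Both single and random shuffling are Markovian inputs. For single shuffling in a given order, the state is the position within the epoch. For random shuffling, it is that position together with the current permutation. A complete epoch contributes zero to $\Delta_t$, so $\Delta_t$ is bounded and $\Sigma_X=0$. Hence $V_X=V'_X=W_X=0$, and shuffling is at least as efficient as i.i.d. sampling. This is the comparison in [1, Proposition 4.3].

The example shows why singular covariances matter. The integral formula as quoted in [1, Lemma D.1] and the CLT of [5] are both stated for a positive definite noise covariance. Lemmas 3.1 and 3.2 apply to shuffling as they stand.

## 5 Conclusion

The efficiency ordering of SGD does not require solving the Lyapunov equation. Testing the equation on an eigenvector gives the ordering, and summing it along the linearized dynamics identifies the limiting covariance.

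## Appendix A. Proof of Theorem 3.6

### A.1 Proof of Lemma 3.1

Suppose that $V$ is symmetric and $S=MV+VM^T\ge_L0$. If $Vv=\lambda v$ with $v\neq0$, then

$$0\le v^TSv=2\lambda\,v^TMv,$$

so $\lambda\ge0$. Thus $V\ge_L0$. When $S=0$, this applies to both $V$ and $-V$ and gives $V=0$. The linear map $V\mapsto MV+VM^T$ on symmetric matrices is therefore injective, and hence bijective. ∎

### A.2 Proof of Theorem 3.6 (i)

By (2), $v^T\Sigma_X(g)v=\sigma_X^2(v^Tg)$ for all $v$ and $g$, and likewise for $Y$. Every scalar function has the form $v^Tg$, so the two conditions are the same. (This step is as in [1].) ∎

### A.3 Proof of Theorem 3.6 (ii)

By (3), $A(V_Y-V_X)+(V_Y-V_X)A=\Sigma_Y-\Sigma_X\ge_L0$, so Lemma 3.1 gives $V_X\le_LV_Y$. For any $v$, put $u=K^{-1}v$. Then $v^T(V'_Y-V'_X)v=u^T(\Sigma_Y-\Sigma_X)u\ge0$. Replacing $V'$ by $W$ adds the term $\kappa\,u^T(V_Y-V_X)u\ge0$. ∎

## Appendix B. Proof of Lemma 3.2

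Translate so that $\theta^*=0$. Regarding $G(\theta,\cdot)$ as a function of the underlying chain changes neither the iterates nor $\Sigma_X$. We may thus assume that $X$ is itself a finite irreducible chain, with transition matrix $P$, stationary law $\pi$ and natural filtration $\{\mathcal F_t\}$. We drop the subscript $X$.

### B.1 Decomposing the noise

The first lemma holds for any adapted sequence in $\Theta$ with $|\theta_t-\theta_{t-1}|=O(\gamma_t)$. This includes the iterates (1) and the constant sequence $0$.

**Lemma B.1.** *Let $h(\theta,i)$ be vector-valued and Lipschitz in $\theta$, and put $\bar h(\theta)=\mathbb E_\pi h(\theta,\cdot)$. There are bounded martingale differences $m_t$ and a bounded sequence $b_t$ such that*

$$h(\theta_{t-1},X_t)-\bar h(\theta_{t-1})=m_t+b_{t-1}-b_t+O(|\theta_t-\theta_{t-1}|).\tag{4}$$

*Consequently, $\sum_t\gamma_t[h(\theta_{t-1},X_t)-\bar h(\theta_{t-1})]$ converges a.s.*

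*Proof.* By irreducibility and the maximum principle, the kernel of $I-P$ consists of the constants. Its range has codimension one, and so is the whole space of functions with $\pi$-mean zero. Applying a fixed linear right inverse gives $u(\theta,i)$, Lipschitz in $\theta$, with $u-Pu=h-\bar h$. Then (4) holds with

$$m_t=u(\theta_{t-1},X_t)-Pu(\theta_{t-1},X_{t-1}),\qquad b_t=Pu(\theta_t,X_t).$$

The series $\sum\gamma_tm_t$ is an $L^2$-bounded martingale. The series $\sum\gamma_t(b_{t-1}-b_t)$ converges by Dirichlet's test. The remaining terms are $O(\gamma_t^2)$, hence summable. ∎

From now on, $u$, $m_t$ and $b_t$ refer to $h=\nabla G$. Let $q(\theta,i)$ be the covariance matrix of $u(\theta,\cdot)$ under $P(i,\cdot)$. It is Lipschitz in $\theta$, and $\mathbb E[m_tm_t^T\mid\mathcal F_{t-1}]=q(\theta_{t-1},X_{t-1})$.

Sum (4) along the constant sequence $0$, first for $h=\nabla G$ and then for $h=q$. For $g=\nabla G(0,\cdot)$ in (2), this gives

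$$\mathbb E[\Delta_t\Delta_t^T]=\sum_{s\le t}\mathbb E\,q(0,X_{s-1})+O(\sqrt t)=t\,\bar q(0)+O(\sqrt t).$$

Thus $\Sigma=\bar q(0)$. Put $D_t=q(0,X_{t-1})-\Sigma$. If $\theta_t\to0$ a.s., then

$$Q_t\triangleq\mathbb E[m_tm_t^T\mid\mathcal F_{t-1}]=\Sigma+D_t+o(1),\qquad\sum_t\gamma_tD_t\ \text{ converges a.s.}\tag{5}$$

The series converges by Lemma B.1. The shift of index is harmless because $\sum|\gamma_{t+1}-\gamma_t|<\infty$.

### B.2 A CLT for nearly linear recursions

**Lemma B.2.** *Let $M$ be as in Lemma 3.1, let $m_t$ be bounded martingale differences satisfying (5), and let $V$ be the symmetric solution of $MV+VM^T=\Sigma$. If*

$$z_t=(I-\gamma_tM)z_{t-1}-\sqrt{\gamma_t}\,m_t+o(\gamma_t)(1+|z_{t-1}|),\tag{6}$$

*then $z_t\Rightarrow\mathcal N(0,V)$. Moreover, there are $U_t\ge1$, bounded in $L^2$, such that a.s. $|z_t|\le U_t$ for all large $t$.*

*Proof.* Choose $c>0$ and $T$ such that $|I-\gamma_tM|\le1-2c\gamma_t$ for $t>T$. Set $\ell_t=0$ and $R_t=0$ for $t\le T$, and for $t>T$ set

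$$\ell_t=(I-\gamma_tM)\ell_{t-1}-\sqrt{\gamma_t}\,m_t,\qquad R_t=(1-c\gamma_t)R_{t-1}+c\gamma_t(1+|\ell_{t-1}|).$$

Since $\mathbb E|\ell_t|^2\le(1-c\gamma_t)\mathbb E|\ell_{t-1}|^2+O(\gamma_t)$, induction shows that $\ell_t$ is bounded in $L^2$. So is $R_t$, which is a deterministic convex combination of $0$ and the variables $1+|\ell_s|$.

*Removing the remainder.* Fix $\varepsilon\in(0,1]$. For large $t$, the last term of (6) has norm at most $c\gamma_t|z_{t-1}-\ell_{t-1}|+\varepsilon c\gamma_t(1+|\ell_{t-1}|)$. Therefore

$$|z_t-\ell_t|-\varepsilon R_t\le(1-c\gamma_t)\big(|z_{t-1}-\ell_{t-1}|-\varepsilon R_{t-1}\big).\tag{7}$$

As $\sum\gamma_t=\infty$, a.s. $|z_t-\ell_t|\le\varepsilon(R_t+1)$ for all large $t$. The case $\varepsilon=1$ gives $U_t=|\ell_t|+R_t+1$. Since $\varepsilon$ is arbitrary and $R_t$ is bounded in $L^2$, we also get $z_t-\ell_t\to0$ in probability.

*Telescoping the variance.* Fix a unit vector $v$. For a given $t$, define deterministic vectors backwards by $v_t=v$ and $v_{s-1}=(I-\gamma_sM)^Tv_s$. Then

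$$v^T\ell_t=-\sum_{s=T+1}^t\sqrt{\gamma_s}\,v_s^Tm_s.$$

From $|v_{s-1}|\le(1-c\gamma_s)|v_s|$ we obtain $|v_s|\le1$ and $\sum_s\gamma_s|v_s|\le1/c$, and also $v_s\to0$ as $t\to\infty$ for each fixed $s$. Hence $\max_s\sqrt{\gamma_s}|v_s|\to0$, and $\sum_s\gamma_s|v_s|^2a_s\to0$ for every null sequence $a_s$.

Put $V_s=V-\sum_{r>s}\gamma_rD_r$, so that $V_s\to V$ a.s. The Lyapunov equation and (5) give

$$V_s-(I-\gamma_sM)V_{s-1}(I-\gamma_sM)^T=\gamma_s\big(D_s+\Sigma+o(1)\big)=\gamma_s\big(Q_s+o(1)\big).$$

The total conditional variance of $v^T\ell_t$ is therefore

$$\sum_{s=T+1}^t\gamma_sv_s^TQ_sv_s=\sum_{s=T+1}^t\big(v_s^TV_sv_s-v_{s-1}^TV_{s-1}v_{s-1}\big)+o(1)\longrightarrow v^TVv\quad\text{a.s.}\tag{8}$$

Theorem 2.1 gives $v^T\ell_t\Rightarrow\mathcal N(0,v^TVv)$. The Cramér–Wold device and Slutsky's lemma finish the proof. ∎

### B.3 Proof of Lemma 3.2 (a)

For $\theta\in\Theta$, let $\varphi(\theta)=\min_{y\in\Theta}\{f(y)+L|y-\theta|^2\}$. Let $\hat\theta$ attain the minimum, and put $r(\theta)=\theta-\hat\theta$. The optimality condition is

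$$\big(\nabla f(\hat\theta)-2Lr(\theta)\big)^T(y-\hat\theta)\ge0\qquad\text{for all }y\in\Theta.$$

It has three consequences.

- It says that $\hat\theta=\mathrm{Proj}_\Theta(\theta-\nabla f(\hat\theta)/(2L))$. Hence $|\hat\theta-\hat\theta'|\le|\theta-\theta'|+\frac12|\hat\theta-\hat\theta'|$, so $r$ is well defined and Lipschitz.
- Every zero of $r$ is stationary.
- Taking $y=\theta$ and using (A5) gives $\nabla f(\theta)^Tr(\theta)\ge L|r(\theta)|^2$.

Let $h(\theta,i)=r(\theta)^T\nabla G(\theta,i)$. Use $y=\hat\theta_{t-1}$ as a competitor in $\varphi(\theta_t)$. Since projection is nonexpansive,

$$\varphi(\theta_t)\le\varphi(\theta_{t-1})-2L\gamma_th(\theta_{t-1},X_t)+O(\gamma_t^2).$$

Here $\varphi$ is bounded and $\bar h\ge L|r|^2$. Summing and applying Lemma B.1 therefore gives $\sum\gamma_ta_{t-1}^2<\infty$ a.s., where $a_t=|r(\theta_t)|$.

The sequence $a_t$ is bounded and has increments $O(\gamma_t)$, so $|a_t^3-a_{t-1}^3|=O(\gamma_ta_{t-1}^2+\gamma_t^2)$ is summable. Thus $a_t$ converges, and its limit is $0$ because $\sum\gamma_t=\infty$. Every limit point of $\theta_t$ in the compact set $\Theta$ is then stationary, and so equals $\theta^*$. ∎

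### B.4 Proof of Lemma 3.2 (b)

Since $\theta_t$ tends to an interior point, the projection is eventually inactive. Put $y_t=\theta_t-\gamma_tb_t$. By (4) and $\gamma_{t-1}-\gamma_t=O(\gamma_t^2)$, for all large $t$,

$$y_t=y_{t-1}-\gamma_t\big(\nabla f(\theta_{t-1})+m_t+O(\gamma_t)\big).\tag{9}$$

By (A2) and (A1), respectively,

$$\nabla f(\theta_{t-1})=Ky_{t-1}+o(1)|y_{t-1}|+O(\gamma_t),\qquad\sqrt{\gamma_{t-1}/\gamma_t}=1+\kappa\gamma_t/2+o(\gamma_t).$$

Dividing (9) by $\sqrt{\gamma_t}$ shows that $z_t=y_t/\sqrt{\gamma_t}$ satisfies (6) with $M=A$. Lemma B.2 now gives the claim, because $\theta_t/\sqrt{\gamma_t}-z_t\to0$. ∎

### B.5 Proof of Lemma 3.2 (c)

**Case $\alpha<1$.** For large $s$, equation (9) reads

$$K\theta_{s-1}+m_s=(y_{s-1}-y_s)/\gamma_s+O(\gamma_s+|\theta_{s-1}|^p).$$

By Lemma B.2, both $|y_s|$ and $|\theta_s|$ are eventually $O(s^{-\alpha/2}U_s)$. Sum over $s\le t$, treating the first term on the right by parts and using $1/\gamma_{s+1}-1/\gamma_s\le s^{\alpha-1}$. For an a.s. finite random constant $C$, this gives

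$$\Big|tK\bar\theta_t+\sum_{s\le t}m_s\Big|\le C\Big[t^{\alpha/2}U_t+\sum_{s\le t}\big(s^{\alpha/2-1}+s^{-\alpha p/2}\big)U_s^2\Big].$$

The bracket has expectation $O(t^{\alpha/2}+t^{1-\alpha p/2})=o(\sqrt t)$. Hence $\sqrt t\,K\bar\theta_t+t^{-1/2}\sum_{s\le t}m_s\to0$ in probability.

By (5) and Kronecker's lemma, $t^{-1}\sum_{s\le t}Q_s\to\Sigma$ a.s. Theorem 2.1 then gives $t^{-1/2}\sum_{s\le t}m_s\Rightarrow\mathcal N(0,\Sigma)$, and so $\sqrt t\,\bar\theta_t\Rightarrow\mathcal N(0,K^{-1}\Sigma K^{-1})$.

**Case $\alpha=1$.** For a small constant $\eta>0$, put $w_t=\eta\sqrt t\,\bar\theta_t$. Then

$$w_t=\sqrt{1-1/t}\;w_{t-1}+\eta\,\theta_{t-1}/\sqrt t,\qquad\theta_{t-1}=z_{t-1}/\sqrt{t-1}+O(1/t).$$

So the pair $(z_t,w_t)$ satisfies (6) with noise $(m_t,0)$ and

$$M=\begin{pmatrix}A&0\\-\eta I&I/2\end{pmatrix}.$$

For small $\eta$, this matrix meets the hypothesis of Lemma 3.1, and Lemma B.2 applies. Write the $(1,1)$, $(1,2)$ and $(2,2)$ blocks of the limiting covariance as $V$, $\eta H$ and $\eta^2W$. The corresponding blocks of the Lyapunov equation are

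$$AV+VA=\Sigma,\qquad KH=V,\qquad W=H+H^T.$$

Therefore $W=K^{-1}(KV+VK)K^{-1}=K^{-1}(\Sigma+V)K^{-1}$. ∎

## Appendix C. Discussion on the Hypotheses of Lemma 3.2

Each example below has $d=1$ and $n=2$, and satisfies (A1)–(A5). The input is i.i.d. uniform unless stated otherwise.

**Other stationary points.** Let both summands equal a smooth $f$ that satisfies (A2) and has a second, higher local minimum. Started there, the iterates never move.

**Averaging with $\alpha=1$.** Take $\nabla F(\theta,i)=\theta+(-1)^i$ on $[-1,1]$. Then $\theta_t$ is the sample mean of $t$ independent signs, and $t\,\mathrm{Var}(\bar\theta_t)\to\int_0^1(\log x)^2dx=2$. This agrees with $W_X=2$, whereas $V'_X=1$.

**Non-Markovian inputs.** Keep the same $F$. Toss one coin to decide whether the whole input is i.i.d. or alternates from a uniform start. The law of $X_{t+1}$ given $X_t$ is a fixed irreducible kernel, so (A4) holds. By Lemma 3.2 applied to each branch, the limit law of $\theta_t/\sqrt{\gamma_t}$ is a mixture of a nondegenerate Gaussian and a point mass. It is not Gaussian.

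**Smoothness for averaging.** Let $1<p<1/\alpha$ and $\nabla F(\theta,i)=\theta+|\theta|^p+(-1)^i$ on $[-\frac12,\frac12]$. Parts (a) and (b) apply, with $V_X=1/2$. The summation in B.5 shows that

$$\sqrt t\,\bar\theta_t+t^{-1/2}\sum_{s<t}|\theta_s|^p$$

is tight. By part (b) and Markov's inequality, at least half of the indices $s<t$ satisfy $|\theta_s|\ge\delta t^{-\alpha/2}$, with probability close to one when $\delta$ is small and $t$ is large. On that event the second term is at least $\frac12\delta^pt^{(1-\alpha p)/2}$. Hence $\sqrt t\,\bar\theta_t\to-\infty$ in probability. An earlier counterexample to averaging under weak smoothness appears in [15].
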